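# Implicit Geometry of Next-token Prediction below the Vocabulary Size: The Regularization Path in Every Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models trained by next-token prediction (NTP) usually have an embedding dimension $d$ well below the vocabulary size $V$. Zhao, Behnia, Vakilian and Thrampoulidis (2024) determined the vanishing-regularization geometry of NTP with unconstrained features for $d\ge V-1$, where the problem is convex, and left the non-convex case open. We treat that case. If each context has at most $k$ possible next tokens and $d\ge 2k$, then the logits grow logarithmically and approach the solution set of a nuclear-norm max-margin problem, however large the vocabulary is. We give rates, a necessary and sufficient condition on $d$ for this behavior, and a classification of the remaining dimensions. In general, the limiting problem is not the rank-constrained version of the convex one. The two agree when a combinatorial defect of the supports vanishes. Otherwise the defect bounds the number of dimensions lost, and the bound is attained. Below the vocabulary size, the limit can depend on token frequencies and subspace collapse can fail.

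## 1 Introduction

Next-token prediction (NTP) fits a softmax model to the conditional distributions of a text corpus. The logits form a product $L=WH$ of word embeddings $W\in\mathbb R^{V\times d}$ and context embeddings $H\in\mathbb R^{d\times m}$. Most words never follow a given context, so the loss reaches the empirical entropy only as the embeddings diverge. Their limiting direction is the *implicit geometry* of NTP.

Zhao et al. (2024, Thms. 1 and 2) identified this direction for $d\ge V$, and noted that $d\ge V-1$ suffices. As the ridge penalty $\lambda$ vanishes, the logits split into two parts. A bounded part stores the frequencies of the observed next tokens. A diverging part solves a nuclear-norm max-margin problem, NTP-SVM, which involves only the sparsity pattern of the data.

Their dimension assumption makes the rank constraint on $L$ inactive. Removing it is the first open problem in their paper, where they suggest that a rank-constrained NTP-SVM may emerge. They also suggest that a low-rank solution of NTP-SVM should allow a smaller $d$ (App. D.4). We therefore ask:

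> *Which geometry does NTP select when the embedding dimension is smaller than the vocabulary?*

### 1.1 Methodology

The convex proof compares the path with the sum of the bounded part and a large multiple of the max-margin solution. This sum can have rank above $d$ even when each term has rank at most $d$. We replace it by an argument with three steps.

Firstly, we compare the path with the smallest matrix of rank at most $d$ that fits all log-odds exactly and has a prescribed margin.

Secondly, we round the path to such an exact fit. The fitting error is a power of $\lambda$, while the norm is a power of $\log(1/\lambda)$. A global Łojasiewicz inequality then makes the rounding cost negligible, even at singular points of the rank constraint.

Thirdly, we use affine dependencies among word embeddings to determine which directions exact fits can follow.

### 1.2 Summary of findings

Let $k$ be the largest number of distinct next tokens of a context.

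**(C1) Logit convergence.** For $d\ge\min\{2k,V-1\}$, the matrix $L_\lambda/\log(1/\lambda)$ approaches the solution set of a *limiting SVM*. Feasibility of this problem is necessary and sufficient for reaching the entropy with logarithmic growth (Thm. 1).

**(C2) All dimensions.** For every $d\ge1$, the set of optimal directions converges. If the entropy can be approached, the norm is either asymptotic to a constant times a rational power of $\log(1/\lambda)$, or at least a power of $1/\lambda$ (Thm. 2).

**(C3) The cost of fitting frequencies.** The value of the limiting SVM lies between those of the rank-$d$ and rank-$(d-\delta_S)$ SVMs, where $\delta_S\le k-1$ is a defect of the supports. The conclusion of Zhao et al. holds once $d$ is at least the rank plus the defect of an NTP-SVM solution (Thm. 3). Both bounds are sharp (Thm. 4).

**(C4) Frequencies enter the geometry.** Already for $k=3$, the path can miss the unique solution of the rank-constrained SVM. Contexts with equal supports can also have different limiting directions (Thm. 4).

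## 2 Related work

Three lines of research are close to ours.

First, the sparse soft-label view of NTP is due to Thrampoulidis (2024), who treated fixed context embeddings. Zhao et al. (2024) optimized both embeddings, extending the one-hot analysis of Thrampoulidis et al. (2022). Later work on semantics builds on their theorem for $d\ge V$ (Zhao & Thrampoulidis, 2025). To our knowledge, it remains the strongest description of this path for general sparse soft labels.

Second, regularization paths maximize the margin for linear models (Rosset et al., 2003) and for homogeneous models with separable hard labels (Wei et al., 2019). The latter result covers one-hot labels in low dimension. Our comparison with a path of prescribed margin follows Nacson et al. (2019). Ji & Telgarsky (2020) used o-minimality to prove directional convergence, as we do. The difficulty specific to soft labels is that they impose *equations*, which are not preserved by rescaling.

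Finally, neural collapse with more classes than dimensions has been studied for one-hot labels (Jiang et al., 2023; Alcala et al., 2026). Work on the softmax bottleneck asks which distributions a small $d$ can represent (Yang et al., 2018). Chang & McCallum (2022) identified linear relations among word embeddings as an obstruction. Zucchet et al. (2026) obtained the threshold $2k$ for uniform distributions on $k$ tokens from cyclic polytopes (Gale, 1963). We use the same construction for feasibility. Our subject is which representation the regularized loss selects.

## 3 Formulation

**Notations.** We write $\|\cdot\|$ for the Frobenius norm, which also defines $\operatorname{dist}$, and $\|\cdot\|_*$ for the nuclear norm. The columns of $L$ are $\ell_j$, the rows of $W$ are $w_z$, and $\mathbb S$ is the softmax map. Standard basis vectors are $e_z$, or $\tilde e_j$ in $\mathbb R^m$. The set of $V\times m$ matrices of rank at most $d$ is $\mathcal R_d$. Throughout,
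$$R:=\log(1/\lambda).$$
Constants may depend on the data and on $d$. They never depend on $\lambda$ or on the choice of minimizer.

### 3.1 Sparse soft labels

Context $j\in[m]$ has weight $\pi_j>0$, with $\sum_j\pi_j=1$, and next-token distribution $p_j$ with support $\mathcal S_j\subseteq[V]$. We assume that some $\mathcal S_j\ne[V]$ and set $k=\max_j|\mathcal S_j|$. The support matrix is $S\in\{0,1\}^{V\times m}$, and its centered version is $\tilde S=(I-\frac1V\mathbf 1\mathbf 1^\top)S$. The cross-entropy exceeds the empirical entropy $\mathcal H$ by
$$\mathcal E(L):=\mathrm{CE}(L)-\mathcal H=\sum_j\pi_j\,\mathrm{KL}\big(p_j\,\|\,\mathbb S(\ell_j)\big)>0 .$$

Let $\mathcal F$ be the span of the matrices $(e_z-e_{z'})\tilde e_j^\top$ with $z,z'\in\mathcal S_j$. Its orthogonal projection $\mathcal P_{\mathcal F}$ centers column $j$ over $\mathcal S_j$ and sets the other entries to zero. Thus $\mathcal F_\perp$ consists of the matrices whose $j$-th column is constant on $\mathcal S_j$ for each $j$. There is a unique $L^{\rm in}\in\mathcal F$ such that $\mathcal P_{\mathcal F}(L)=L^{\rm in}$ is equivalent to the log-odds equations
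$$L[z,j]-L[z',j]=\log(p_{j,z}/p_{j,z'}),\qquad z,z'\in\mathcal S_j,\ j\in[m].$$
The *margin* of $L$ is
$$\gamma(L):=\min\{L[z,j]-L[v,j]:\ j\in[m],\ z\in\mathcal S_j,\ v\notin\mathcal S_j\}.$$
It is positively homogeneous and $2$-Lipschitz.

### 3.2 Unconstrained features in terms of logits

The unconstrained features model minimizes $\mathrm{CE}(WH)+\frac\lambda2(\|W\|^2+\|H\|^2)$. By Lemma 1 of Zhao et al. (2024), which holds for every $d$, its minimizers are the factorizations $L=WH$ of matrices in
$$\mathcal L_\lambda:=\arg\min_{L\in\mathcal R_d}\ \mathcal E(L)+\lambda\|L\|_*$$
that satisfy $WW^\top=(LL^\top)^{1/2}$ and $H^\top H=(L^\top L)^{1/2}$. The set $\mathcal L_\lambda$ is nonempty and compact. We write $L_\lambda$ for an arbitrary element.

## 4 Analysis of the unconstrained features model in every dimension

Proofs are in App. A.

### 4.1 Limiting NTP-SVM logits

For a closed set $\mathcal C\subseteq\mathcal F_\perp$, consider
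$$\min\ \|X\|_*\quad\text{subject to}\quad X\in\mathcal C,\ \ \gamma(X)\ge1. \tag*{SVM$(\mathcal C)$}$$
Its value is $+\infty$ if it is infeasible. Otherwise its solution set is nonempty and compact.

NTP-SVM is the case $\mathcal C=\mathcal F_\perp$, with value $\nu_\infty$. It is feasible because of $\tilde S$. The *rank-$d$ SVM* is the case $\mathcal C=\mathcal F_\perp\cap\mathcal R_d$, with value $\nu_d$. We put $\nu_d=\infty$ for $d\le0$.

**Definition 1.** The set of exact fits and its cone at infinity are
$$\mathcal M_d:=\{L\in\mathcal R_d:\mathcal P_{\mathcal F}(L)=L^{\rm in}\},\qquad \mathcal K_d:=\{\lim_i L_i/\rho_i:\ L_i\in\mathcal M_d,\ \rho_i\to\infty\}.$$
The *limiting SVM* is SVM$(\mathcal K_d)$. Its value is $\nu_d^\star$ and its solution set is $\mathcal O_d^\star$.

The set $\mathcal K_d$ is a closed cone contained in $\mathcal F_\perp\cap\mathcal R_d$. At scale $\rho$, the log-odds equations read $\mathcal P_{\mathcal F}(X)=L^{\rm in}/\rho$. The rank-$d$ SVM replaces the right side by zero. The limiting SVM first solves the equations in $\mathcal R_d$ and then lets $\rho\to\infty$. We will see that the order matters.

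### 4.2 Regularization-path analysis of logits

**Theorem 1.** *Suppose $\nu_d^\star<\infty$, which holds for all labels if $d\ge\min\{2k,V-1\}$. Then there is $\theta>0$ such that, as $\lambda\to0$,*
$$\operatorname{dist}\big(L_\lambda/R,\ \mathcal O_d^\star\big)=O(R^{-\theta}),\qquad \|\mathcal P_{\mathcal F}(L_\lambda)-L^{\rm in}\|=O(\sqrt\lambda),\qquad \mathcal E(L_\lambda)=(\nu_d^\star+o(1))\,\lambda .$$
*Conversely, if $\mathcal E(L_\lambda)\to0$ and $\|L_\lambda\|_*=O(R)$ along some sequence $\lambda\to0$, then $\nu_d^\star<\infty$.*

For $d\ge V-1$, the set $\mathcal O_d^\star$ is the solution set of NTP-SVM (Thm. 3(iv) below). In that range, Thm. 1 adds the growth scale and the rates to the result of Zhao et al.

To cover the remaining dimensions, define for $g>0$
$$N(g):=\min\{\|L\|_*:\ L\in\mathcal M_d,\ \gamma(L)\ge g\}\in(0,\infty].$$

**Theorem 2.** *Let $d\ge1$. The sets $\{L/\|L\|_*:L\in\mathcal L_\lambda\}$ converge in Hausdorff distance as $\lambda\to0$. Moreover, exactly one of the following holds.*

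**(a)** *$N(g)<\infty$ for all $g$. Then $N(g)\sim cg^a$ for some $c>0$ and rational $a\ge1$. For some $\theta>0$,*
$$\|L_\lambda\|_*\sim cR^a,\qquad \mathcal E(L_\lambda)\sim ac\,\lambda R^{a-1},\qquad \operatorname{dist}(L_\lambda/R^a,\mathcal A_d)=O(R^{-\theta}).$$
*Here $\mathcal A_d$ is the set of matrices of nuclear norm $c$ of the form $\lim_i L_i/g_i^a$, with $L_i\in\mathcal M_d$ and $\gamma(L_i)\ge g_i\to\infty$.*

**(b)** *$N(g)=\infty$ for some $g$, and $\inf_{\mathcal R_d}\mathcal E=0$. Then $\lambda^\beta\|L_\lambda\|_*\to\infty$ for some $\beta>0$.*

**(c)** *$\inf_{\mathcal R_d}\mathcal E>0$.*

*Finally, $\nu_d^\star<\infty$ if and only if (a) holds with $a=1$. In that case $c=\nu_d^\star$ and $\mathcal A_d=\mathcal O_d^\star$.*

Both faster kinds of growth occur. Take $V=3$, $d=1$, $\mathcal S_1=\{1,2\}$, $\mathcal S_2=\{1\}$, and let $b=\log(p_{1,1}/p_{1,2})$.

- If $b>0$, the exact fits are $[u,su]$ with $u_1-u_2=b$. Margin $g$ means $u_2-u_3\ge g$ and $s\ge g/b$. Hence $N(g)\sim\sqrt{2/3}\,g^2/b$, and the norm grows like $\log^2(1/\lambda)$.
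- If $b=0$, no exact fit has positive margin. Yet $u=(1/\rho,0,-\rho)$ and $s=\rho^2$ drive $\mathcal E$ to zero as $\rho\to\infty$. This is case (b).

### 4.3 Geometry of embeddings

**Corollary 1.** *Suppose $\nu_d^\star<\infty$. Every sequence of minimizers $(W_\lambda,H_\lambda)$ with $\lambda\to0$ has a subsequence along which, for some $X\in\mathcal O_d^\star$,*
$$W_\lambda H_\lambda/R\to X,\qquad W_\lambda W_\lambda^\top/R\to(XX^\top)^{1/2},\qquad H_\lambda^\top H_\lambda/R\to(X^\top X)^{1/2}.$$
*If $\nu_d^\star=\nu_d$, then subspace collapse holds for every choice of minimizers: $\cos(h_j,h_{j'})\to1$ whenever $\mathcal S_j=\mathcal S_{j'}\ne[V]$.*

### 4.4 On the solution of the limiting SVM

Call $W\in\mathbb R^{V\times d}$ *simplicial* if the vectors $w_z$, $z\in\mathcal S_j$, are affinely independent for every $j$. Let $\mathcal T_d$ be the closure of $\{WH\in\mathcal F_\perp:W\text{ simplicial}\}$, and let $\nu_d^\triangle$ be the value of SVM$(\mathcal T_d)$. Both depend only on the supports.

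The *defect* of a matrix $X$ measures how far its rows are from being simplicial:
$$\delta(X):=\max_j\Big(|\mathcal S_j|-1-\dim\operatorname{aff}\{X[z,\cdot]:z\in\mathcal S_j\}\Big).$$
It has a combinatorial counterpart. Let $\operatorname{ht}(j)$ be the largest $n$ for which there is a chain
$$\mathcal S_j=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_n\ne\emptyset,\qquad F_i=F_{i-1}\cap\mathcal S_{j_i}\ \text{ for some } j_i\in[m].$$
Set $\delta_S:=\max_j(|\mathcal S_j|-1-\operatorname{ht}(j))\le k-1$. For example, $\delta_S=0$ for one-hot labels, for the family of all $k$-subsets, and for any family closed under taking nonempty subsets.

Call the labels *balanced* if, for each support $\mathcal S$, the columns of $L^{\rm in}$ with $\mathcal S_j=\mathcal S$ sum to zero and span a space of dimension $|\mathcal S|-1$.

**Theorem 3.**

*(i) For all labels and all $d$,*
$$\nu_d\le\nu_d^\star\le\nu_d^\triangle\le\nu_{d-\delta_S}.$$
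*Moreover, $\nu_d^\triangle<\infty$ if $d\ge\min\{2k,V-1\}$.*

*(ii) If $\delta_S=0$, or if each $p_j$ is uniform on its support, then the limiting SVM has the same value and solutions as the rank-$d$ SVM.*

*(iii) If the labels are balanced, then it has the same value and solutions as SVM$(\mathcal T_d)$.*

*(iv) Let $L^{\rm mm}$ solve NTP-SVM. If*
$$d\ge\operatorname{rank}(L^{\rm mm})+\delta(L^{\rm mm}),$$
*then $L^{\rm mm}\in\mathcal O_d^\star$ and every element of $\mathcal O_d^\star$ solves NTP-SVM. This threshold never exceeds $V-1$.*

Balanced labels exist when each support $\mathcal S$ occurs at least $|\mathcal S|$ times. For such patterns, $\nu_d$ and $\nu_d^\triangle$ are exactly the best and worst values over all labels.

#### 4.4.1 Special case: words that always co-occur

Fix integers $\delta\ge1$, $r\ge\delta+3$ and $V\ge r+\delta+1$. The vocabulary contains words $1,\dots,r$ and a set $T=\{t_0,\dots,t_\delta\}$ of further words. Any remaining words never occur as next tokens.

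There are $2r$ contexts $(i,+)$ and $(i,-)$, $i\in[r]$, with the $+$ contexts listed first. Both $(i,+)$ and $(i,-)$ have support $T\cup\{i\}$, so $k=\delta+2$. The labels are specified by a matrix $B=[B_+,B_-]\in\mathbb R^{\delta\times2r}$. In context $j$, word $t_l$ has relative frequency $e^{B[l,j]}$ for $l\ge1$, and the other two in-support words have relative frequency $1$. The weights $\pi_j$ are arbitrary.

**Theorem 4.** *For these data, $\tilde S$ is the unique solution of NTP-SVM. It has rank $r$, and $\delta(\tilde S)=\delta_S=\delta$. For $d\ge\delta+3$, we have $\nu_d^\star<\infty$ and*
$$\mathcal K_d=\Big\{X\in\mathcal F_\perp:\ \operatorname{rank}\begin{bmatrix}X\\B\end{bmatrix}\le d\Big\}. \tag{1}$$
*Furthermore:*

*(i) $L_\lambda$ converges in direction to $\tilde S$ if and only if $d\ge r+\operatorname{rank}(B_+-B_-)$.*

*(ii) If $B_-=-B_+$ has rank $\delta$, then $\mathcal O_d^\star$ is the solution set of the rank-$(d-\delta)$ SVM.*

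*(iii) Let $\delta=1$, $d=r$ and $B^\top=\tilde e_{(2,+)}+\tilde e_{(2,-)}+\epsilon\,\tilde e_{(1,+)}$, with $\epsilon>0$ sufficiently small. Then, for every choice of minimizers,*
$$\limsup_{\lambda\to0}\,|\cos(h_{(1,+)},h_{(1,-)})|<1 .$$

For $r\le d<r+\delta$, the rank-$d$ SVM has the unique solution $\tilde S$. By (i), the path finds it when $B=0$ and misses it for almost every $B$, including arbitrarily small ones. Hence no problem defined by the supports alone can single out the limit in general.

Statement (i) also shows that the threshold in Thm. 3(iv) is attained, with $V$ arbitrarily large. Statement (ii) shows that all $\delta_S$ dimensions in Thm. 3(i) can be lost.

## 5 Concluding remarks: Limitations and future work

Below the vocabulary size, fitting frequencies and maximizing the margin compete for the same dimensions. The limiting SVM describes the outcome, and the defect bounds how many dimensions the frequencies consume. Several questions remain.

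First, our results concern global minimizers. They do not show that gradient descent finds them.

Second, the exponent $\theta$ and the constants are not explicit, and the limiting SVM is non-convex in general.

Third, in cases (b) and (c) of Thm. 2 we prove that the directions converge, but we do not identify the limit.

Finally, we have run no experiments. It would be useful to measure the defect on real corpora, where short contexts can make $k$ large.

## A Proofs

### A.1 Tools from real geometry

We use three published facts.

**(F1)** Sets and functions defined by first-order formulas in real polynomial inequalities are semialgebraic (Tarski–Seidenberg). A semialgebraic function on a half-line either vanishes for large $g$ or has a Puiseux expansion
$$cg^a(1+O(g^{-\kappa})),\qquad c\ne0,\ a\in\mathbb Q,\ \kappa>0$$
(Hörmander, 1983, App. A.2).

**(F2)** If a real polynomial $Q$ on $\mathbb R^n$ has nonempty zero set $Z$, then there are $C,\mu,\mu'>0$ such that
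$$\operatorname{dist}(x,Z)\le C(1+\|x\|)^{\mu'}|Q(x)|^{\mu}\qquad\text{for all }x$$
(Hörmander, 1958).

**(F3)** The real field with the exponential function is o-minimal (Wilkie, 1996). Hence a one-variable function defined by a first-order formula in polynomials and $\exp$ is $C^1$ and monotone near each endpoint of an interval in its domain (van den Dries, 1998). In particular, it has a limit there in $[-\infty,\infty]$. Its derivative is definable in the same sense.

The margin, the sets $\mathcal R_d$ and $\mathcal M_d$, and $\|L\|_*=\max_{A^\top A\preceq I}\langle A,L\rangle$ are semialgebraic. The function $\mathcal E$ is definable with $\exp$.

### A.2 Auxiliary lemmas

The first lemma relates the loss to the log-odds equations and the margin.

**Lemma 1.** *(i) If $\mathcal P_{\mathcal F}(L)=L^{\rm in}$, then $\mathcal E(L)\le Ve^{-\gamma(L)}$.*

*(ii) There are $\epsilon_0,C>0$ such that $\mathcal E(L)\le\epsilon\le\epsilon_0$ implies*
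$$\|\mathcal P_{\mathcal F}(L)-L^{\rm in}\|\le C\sqrt\epsilon,\qquad\gamma(L)\ge\log(1/\epsilon)-C.$$

*Proof.* Let $q_j=\mathbb S(\ell_j)$. Let $\eta_j$ be its mass outside $\mathcal S_j$, and let $\bar q_j$ be $q_j$ conditioned on $\mathcal S_j$. Then
$$\mathrm{KL}(p_j\|q_j)=\mathrm{KL}(p_j\|\bar q_j)-\log(1-\eta_j).$$
In (i), $\bar q_j=p_j$ and $-\log(1-\eta_j)\le\eta_j/(1-\eta_j)\le Ve^{-\gamma(L)}$.

In (ii), the identity gives $\eta_j\le\epsilon/\pi_j$. Pinsker's inequality gives $|q_{j,z}-p_{j,z}|\le\sqrt{2\epsilon/\pi_j}$. For small $\epsilon_0$ and $z\in\mathcal S_j$, it follows that $q_{j,z}\ge p_{j,z}/2$ and $|\log(q_{j,z}/p_{j,z})|=O(\sqrt\epsilon)$. The in-support entries of $\mathcal P_{\mathcal F}(L)-L^{\rm in}$ are these logarithms, centered over $\mathcal S_j$. Finally, for $v\notin\mathcal S_j$,
$$L[z,j]-L[v,j]=\log\frac{q_{j,z}}{q_{j,v}}\ge\log\frac{\pi_jp_{j,z}}{2\epsilon}.\qquad\square$$

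Let $\Pi$ be the orthogonal projector on $\mathbb R^m$ such that $X\Pi$ replaces each column by the mean of the columns with the same support. It maps $\mathcal F_\perp$ into itself. The next lemma sharpens the averaging argument of Zhao et al. (2024, Prop. 1).

**Lemma 2.** *(i) For an orthogonal projector $P$, we have $\|PX\|_*\le\|X\|_*$, with equality only if $PX=X$. The same holds for multiplication on the right.*

*(ii) Let $\mathcal C'\subseteq\mathcal C\subseteq\mathcal F_\perp$ be closed sets with $\mathcal C\Pi\subseteq\mathcal C'$. Then SVM$(\mathcal C)$ and SVM$(\mathcal C')$ have the same value and solutions, and every solution satisfies $X\Pi=X$.*

*Proof.* Since $X^\top PX\preceq X^\top X$, each singular value of $PX$ is at most the corresponding one of $X$. If the sums agree, then all singular values agree. Thus $\|PX\|=\|X\|$, which gives $PX=X$.

For (ii), averaging preserves the margin inequalities. If $X$ solves SVM$(\mathcal C)$, then $X\Pi$ is feasible, so (i) forces $X=X\Pi\in\mathcal C'$. Since $\mathcal C'\subseteq\mathcal C$, the claims follow. $\square$

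The third lemma rounds an approximate fit to an exact one without increasing the rank beyond $d$.

**Lemma 3.** *If $\mathcal M_d\ne\emptyset$, then there are $C,\mu,\mu'>0$ such that every $L\in\mathcal R_d$ satisfies*
$$\operatorname{dist}(L,\mathcal M_d)\le C(1+\|L\|)^{\mu'}\,\|\mathcal P_{\mathcal F}(L)-L^{\rm in}\|^{\mu}.$$

*Proof.* Apply (F2) to the sum of $\|\mathcal P_{\mathcal F}(L)-L^{\rm in}\|^2$ and the squares of all minors of $L$ of order $d+1$. Its zero set is $\mathcal M_d$, and the minors vanish on $\mathcal R_d$. $\square$

The last lemma describes exact fits of nearly minimal norm.

**Lemma 4.** *(i) If $N$ is finite everywhere, then $N(g)=cg^a(1+O(g^{-\kappa}))$ with $c>0$, rational $a\ge1$ and $0<\kappa\le1/2$. Moreover, there are $C,\theta_0>0$ such that, for all small $s>0$, the conditions*
$$L\in\mathcal M_d,\qquad\gamma(L)\ge g\ge1/s,\qquad\|L\|_*\le(c+s)g^a \tag{2}$$
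*imply $\operatorname{dist}(L/g^a,\mathcal A_d)\le Cs^{\theta_0}$.*

*(ii) $\nu_d^\star<\infty$ if and only if $N$ is finite everywhere and $a=1$. Then $c=\nu_d^\star$ and $\mathcal A_d=\mathcal O_d^\star$.*

*Proof.* (i) The function $N$ is semialgebraic. Also $N(g)\ge g/2$, because $\gamma(L)\le2\|L\|_*$. So (F1) gives the expansion, and we may decrease $\kappa$.

The set $\mathcal A_d$ has a first-order definition, so it is semialgebraic. It is nonempty: take a subsequential limit of the rescaled minimizers defining $N(g)$.

For $0<s\le1$, let $D(s)$ be the supremum of $\operatorname{dist}(L/g^a,\mathcal A_d)$ over all pairs $(g,L)$ satisfying (2). Such pairs exist, and $D$ is bounded and semialgebraic. Consider pairs $(g_i,L_i)$ satisfying (2) with $s_i\to0$. Then
$$N(g_i)/g_i^a\le\|L_i\|_*/g_i^a\le c+s_i .$$
So $L_i/g_i^a$ is bounded, and each limit point has nuclear norm $c$ and lies in $\mathcal A_d$. Hence $D(s)\to0$. Applying (F1) to $g\mapsto D(1/g)$ gives $D(s)\le Cs^{\theta_0}$.

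(ii) Let $X=\lim L_i/\rho_i\in\mathcal K_d$ have $\gamma(X)\ge1$, and put $g_i=\gamma(L_i)$. Then $g_i/\rho_i\to\gamma(X)$, so $g_i\to\infty$. Since $N$ is nondecreasing, it is finite everywhere. Furthermore,
$$N(g_i)/g_i\le\|L_i\|_*/g_i\to\|X\|_*/\gamma(X).$$
Thus $a=1$ and $c\le\|X\|_*/\gamma(X)\le\|X\|_*$.

Conversely, if $a=1$, then every element of $\mathcal A_d$ is feasible for the limiting SVM and has norm $c$. Therefore $\nu_d^\star=c$ and $\mathcal A_d\subseteq\mathcal O_d^\star$. For $X\in\mathcal O_d^\star$, the inequality $c\le c/\gamma(X)$ forces $\gamma(X)=1$. Hence $X=\lim L_i/g_i\in\mathcal A_d$. $\square$

### A.3 Proof of Theorem 2

Case (a) excludes case (c) by Lemma 1(i), so exactly one case holds. The final assertion of the theorem is Lemma 4(ii).

Define
$$\phi(\lambda)=\min_{L\in\mathcal R_d}\big\{\mathcal E(L)+\lambda\|L\|_*\big\},\qquad\psi(R)=e^R\phi(e^{-R}).$$
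By (F3), $\phi$ is differentiable for small $\lambda$. For any $L_\lambda$, the function $t\mapsto\mathcal E(L_\lambda)+t\|L_\lambda\|_*-\phi(t)$ is nonnegative and vanishes at $t=\lambda$. Hence, for small $\lambda$ and every minimizer,
$$\phi'(\lambda)=\|L_\lambda\|_*,\qquad\psi'(R)=e^R\mathcal E(L_\lambda). \tag{3}$$

**Convergence of directions.** If $\mathcal S_j\ne[V]$, then the $j$-th column of $\nabla\mathcal E(0)$ is nonzero. So some rank-one matrix has smaller loss than $0$, and $0\notin\mathcal L_\lambda$ for small $\lambda$.

Let $\mathcal D_\lambda$ be the set of normalized minimizers. For fixed $X$, the function $\lambda\mapsto\operatorname{dist}(X,\mathcal D_\lambda)$ is bounded and definable, so it converges by (F3). All subsequential Hausdorff limits of $\mathcal D_\lambda$ therefore have the same distance function, and so they coincide. The nonempty compact subsets of the nuclear-norm unit sphere form a compact space, so $\mathcal D_\lambda$ converges.

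**Case (a).** Test the objective at a minimizer defining $N(R)$. Lemma 1(i) gives
$$\psi(R)=e^R\mathcal E(L_\lambda)+\|L_\lambda\|_*\le V+N(R). \tag{4}$$
Thus $\|L_\lambda\|_*=O(R^a)$ and $\mathcal E(L_\lambda)=O(R^ae^{-R})$. By Lemma 1(ii),
$$\gamma(L_\lambda)\ge R-a\log R-O(1),\qquad\|\mathcal P_{\mathcal F}(L_\lambda)-L^{\rm in}\|=O(R^{a/2}e^{-R/2}).$$
The bound of Lemma 3 is then a power of $R$ times $e^{-\mu R/2}$, which tends to zero. So for large $R$ there is $L'\in\mathcal M_d$ with $\|L'-L_\lambda\|_*\le1$.

For a suitable constant $C_1$, we have $\gamma(L')\ge g:=R-a\log R-C_1$. Consequently,
$$N(g)\le\|L'\|_*\le N(R)+V+1 .$$
Both ends equal $cR^a(1+O(R^{-\kappa}))$, so $\|L_\lambda\|_*\sim cR^a$.

The pair $(g,L')$ satisfies (2) with $s=C_2R^{-\kappa}$, for a large enough constant $C_2$. Also $\|L_\lambda/R^a-L'/g^a\|=O(R^{-1}\log R)$. Lemma 4(i) gives the distance bound with $\theta=\min\{\kappa\theta_0,1/2\}$.

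Finally, (4) and $\psi(R)\ge\|L_\lambda\|_*$ give $\psi(R)\sim cR^a$. By (F3), the ratio $\psi'(R)/(aR^{a-1})$ has a limit in $[0,\infty]$. By l'Hôpital's rule, this limit is $c$. The loss asymptotics now follow from (3).

**Case (b).** Fix $g_0$ with $N(g_0)=\infty$. By Lemma 1(ii), there is $\epsilon_1\in(0,\epsilon_0]$ such that $\mathcal E(L)\le\epsilon_1$ implies $\gamma(L)\ge g_0$. Matrices in $\mathcal R_d$ with such small loss exist by assumption. So for large $\rho$ we may define
$$f(\rho)=\min\{\|\mathcal P_{\mathcal F}(L)-L^{\rm in}\|:\ L\in\mathcal R_d,\ \gamma(L)\ge g_0,\ \|L\|_*\le\rho\}.$$
The minimum is over a compact set disjoint from $\mathcal M_d$, so $f>0$. By (F1), $f(\rho)\ge c_1\rho^{-b}$ for large $\rho$, with some $c_1,b>0$.

Apply Lemma 1(ii) with $\epsilon=\mathcal E(L)$ when $\mathcal E(L)\le\epsilon_1$. After decreasing the constant to cover $\mathcal E(L)>\epsilon_1$, we obtain
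$$\mathcal E(L)\ge c_2(1+\|L\|_*)^{-2b}\qquad\text{for all }L\in\mathcal R_d .$$
Put $\beta=1/(2+4b)$. Treating $\|L\|_*\ge\lambda^{-2\beta}$ and $\|L\|_*<\lambda^{-2\beta}$ separately gives $\phi(\lambda)\ge c_3\lambda^{1-2\beta}$ for $\lambda\le1$.

We have $\phi(0+)=0$, because $\inf_{\mathcal R_d}\mathcal E=0$. By (F3), $\lambda^\beta\phi'(\lambda)$ has a limit as $\lambda\to0$. If it were finite, integration would give $\phi(\lambda)=O(\lambda^{1-\beta})$, contradicting the lower bound. So the limit is infinite, and (3) completes the proof. $\square$

### A.4 Proof of Theorem 3

We first establish three claims.

**Claim 1: $\mathcal T_d\subseteq\mathcal K_d$.** Let $W$ be simplicial and $WH\in\mathcal F_\perp$. For $z_j\in\mathcal S_j$, the vectors $w_z-w_{z_j}$ with $z\in\mathcal S_j\setminus\{z_j\}$ are linearly independent. So the log-odds equations can be solved column by column, giving $H_0$ with $\mathcal P_{\mathcal F}(WH_0)=L^{\rm in}$. Then $W(H_0+\rho H)\in\mathcal M_d$ for all $\rho$, and hence $WH\in\mathcal K_d$. The claim follows because $\mathcal K_d$ is closed.

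**Claim 2: if $X\in\mathcal F_\perp$ and $\operatorname{rank}(X)+\delta(X)\le d$, then $X\in\mathcal T_d$.** Write $X=W_0H_0$ with inner dimension $r=\operatorname{rank}(X)$. Since $H_0$ has full row rank, the rows of $W_0$ and of $X$ have the same affine dependencies. Thus $[\mathbf 1,W_0]$, restricted to the rows in $\mathcal S_j$, has rank at least $|\mathcal S_j|-\delta(X)$.

Append a block $G$ of $d-r\ge\delta(X)$ columns. For each $j$, the restriction of $[\mathbf 1,W_0,G]$ has full row rank for some $G$, and hence for all $G$ outside a proper algebraic subset. Choose $G$ outside these finitely many subsets. Then $[W_0,G]$ is simplicial, and padding $H_0$ with zero rows gives a factorization of $X$.

**Claim 3: if $X\in\mathcal F_\perp$ and $\gamma(X)>0$, then $\delta(X)\le\delta_S$.** Take a chain defining $\operatorname{ht}(j)$. Column $j_i$ of $X$ is constant on $F_i$ and strictly smaller on $F_{i-1}\setminus F_i$. So the affine hull of the rows in $F_i$ is strictly contained in that of the rows in $F_{i-1}$. The rows in $\mathcal S_j$ therefore span affine dimension at least $\operatorname{ht}(j)$.

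We now prove the statements, starting with the last.

**Statement (iv).** By Claims 1 and 2, $L^{\rm mm}\in\mathcal T_d\subseteq\mathcal K_d\subseteq\mathcal F_\perp$. So $\nu_d^\star=\nu_\infty$, and the assertions about $\mathcal O_d^\star$ follow.

Centering the columns preserves feasibility in NTP-SVM, so Lemma 2(i) gives $\mathbf 1^\top L^{\rm mm}=0$. Its rank thus equals the affine dimension of its rows. For every $j$, this dimension is at most the affine dimension of the rows in $\mathcal S_j$ plus $V-|\mathcal S_j|$. Rearranging gives $\operatorname{rank}(L^{\rm mm})+\delta(L^{\rm mm})\le V-1$.

**Statement (i).** The first two inequalities follow from $\mathcal T_d\subseteq\mathcal K_d\subseteq\mathcal F_\perp\cap\mathcal R_d$. By Claims 2 and 3, each feasible point of the rank-$(d-\delta_S)$ SVM lies in $\mathcal T_d$, which gives the third.

For $d\ge V-1$, we just showed that $L^{\rm mm}\in\mathcal T_d$. For $d\ge2k$, use the moment curve $w_v=(v,v^2,\dots,v^{2k},0,\dots,0)$. This $W$ is simplicial by the Vandermonde determinant. Choose $h_j$ so that
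$$w_v^\top h_j=\prod_{z\in\mathcal S_j}z^2-\prod_{z\in\mathcal S_j}(v-z)^2\qquad\text{for all }v\in[V].$$
This is possible because the right side is a polynomial in $v$ of degree at most $2k$ with no constant term. Then $WH\in\mathcal F_\perp$ and $\gamma(WH)\ge1$.

**Statement (ii).** If $\delta_S=0$, Claims 1–3 show that the two problems have the same feasible points. If the labels are uniform, then $L^{\rm in}=0$. So $\mathcal M_d=\mathcal F_\perp\cap\mathcal R_d$ is a closed cone and equals $\mathcal K_d$.

**Statement (iii).** Let $L=WH\in\mathcal M_d$, and fix a support $\mathcal S$. Let $\bar W$ consist of the rows $w_z$, $z\in\mathcal S$, minus their mean. Whenever $\mathcal S_j=\mathcal S$, column $j$ of $L^{\rm in}$ restricted to $\mathcal S$ equals $\bar Wh_j$. These columns span dimension $|\mathcal S|-1$, so $W$ is simplicial.

They also sum to zero, so $\mathcal P_{\mathcal F}(L\Pi)=L^{\rm in}\Pi=0$. Therefore $L\Pi=W(H\Pi)\in\mathcal T_d$. As $\mathcal T_d$ is a closed cone, $\mathcal K_d\Pi\subseteq\mathcal T_d$. Lemma 2(ii) finishes the proof. $\square$

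### A.5 Proof of Theorem 1 and Corollary 1

Feasibility for $d\ge\min\{2k,V-1\}$ is Thm. 3(i). The distance and loss estimates are Thm. 2(a) with $a=1$. Lemma 1(ii) then gives the $O(\sqrt\lambda)$ bound. For the converse, $\mathcal E(L_\lambda)\to0$ excludes case (c). The bound $\|L_\lambda\|_*=O(R)$ excludes case (b), and case (a) with $a>1$.

The limits in Cor. 1 follow from compactness of $\mathcal O_d^\star$, the identities of Sec. 3.2, and continuity of the matrix square root.

If $\nu_d^\star=\nu_d$, then each $X\in\mathcal O_d^\star$ solves the rank-$d$ SVM. Lemma 2(ii) with $\mathcal C=\mathcal C'=\mathcal F_\perp\cap\mathcal R_d$ shows that $x_j=x_{j'}$ whenever $\mathcal S_j=\mathcal S_{j'}$. These columns are nonzero if the support is not $[V]$, since $\gamma(X)\ge1$. The matrices $X$ and $(X^\top X)^{1/2}$ have the same kernel. So along each convergent subsequence, $\|h_j-h_{j'}\|^2/R\to0$ while $\|h_j\|^2/R$ has a positive limit. The cosine therefore tends to $1$. $\square$

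### A.6 Proof of Theorem 4

**The convex solution.** We use the dual certificate of Zhao et al. (2024, Prop. 3) and verify it directly. Write $\tilde S=[\tilde S_0,\tilde S_0]$, and let $J=\mathbf 1\mathbf 1^\top/r\in\mathbb R^{r\times r}$. Distinct supports share $k-1$ words, so
$$\tilde S_0^\top\tilde S_0=(I-J)+\sigma^2J,\qquad\sigma^2=1+r\,(k-1-k^2/V).$$
The row sums of the uncentered support matrix are not all equal, so $\tilde S_0\mathbf 1\ne0$. Hence we may take $\sigma>0$, and $\operatorname{rank}(\tilde S)=r$. Define
$$A_0=\tilde S_0\big(I-J+\sigma^{-1}J\big),\qquad A=[A_0,A_0]/\sqrt2 .$$
Then $A$ has spectral norm $1$, satisfies $\mathbf 1^\top A=0$, and has $\langle A,\tilde S\rangle=\|\tilde S\|_*$.

The off-support entries of $A_0$ are
$$-\frac1r+\frac1\sigma\Big(\frac1r-\frac kV\Big)\ \text{ in rows }1,\dots,r,\qquad-\frac k{\sigma V}\ \text{ in unused rows}.$$
The second value is negative. The first is negative if $V\le rk$. If $V>rk$, then $\sigma^2>1+r(k-1)-k>1$, so it is negative again.

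Let $X$ be feasible for NTP-SVM, and let $\xi_j$ be the common in-support value of its $j$-th column. Since $\mathbf 1^\top A=0$,
$$\|X\|_*\ge\langle A,X\rangle=\sum_j\sum_{v\notin\mathcal S_j}|A[v,j]|\,\big(\xi_j-X[v,j]\big)\ge\sum_j\sum_{v\notin\mathcal S_j}|A[v,j]|=\|\tilde S\|_* .$$
Equality forces all margins to equal $1$. Centering $X$ then gives $\tilde S$, and Lemma 2(i) gives $X=\tilde S$. This proves uniqueness. It also gives $\nu_{r-1}>\nu_\infty$, because finite SVM values are attained.

The rows of $\tilde S$ in $T$ coincide and differ from row $i$, so $\delta(\tilde S)=\delta$. The only nontrivial chain is $T\cup\{i\}\supsetneq T$, so $\delta_S=\delta$.

**Feasibility.** Choose distinct angles $\alpha_1,\dots,\alpha_r\in[0,2\pi)$. Set $w_z=0$ on $T$, set $w_z=(0,0,-1)$ for unused words, and let
$$w_i=(\cos\alpha_i,\sin\alpha_i,-1),\qquad h_{(i,\pm)}=(\cos\alpha_i,\sin\alpha_i,1).$$
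The logits vanish on the supports and are negative elsewhere. After rescaling, this shows $\nu_3<\infty$. By Thm. 3(i), $\nu_d^\star<\infty$ for $d\ge\delta+3$.

**The cone.** If $L\in\mathcal M_d$, then $B[l,\cdot]=L[t_l,\cdot]-L[t_0,\cdot]$. So stacking $L/\rho$ on $B$ gives a matrix of rank at most $d$, and this property passes to limits.

Conversely, let $X$ belong to the right side of (1). Let $\hat B\in\mathbb R^{V\times m}$ have row $B[l,\cdot]$ at position $t_l$ for $l\ge1$, and zeros elsewhere. Then $\rho X+\hat B$ satisfies the log-odds equations. Its rows lie in the span of the rows of $X$ and $B$, so it belongs to $\mathcal M_d$. Dividing by $\rho$ and letting $\rho\to\infty$ proves (1).

**Statement (i).** The row space of $\tilde S$ is $\{(y,y):y\in\mathbb R^r\}$. By (1), $\tilde S\in\mathcal K_d$ if and only if $r+\operatorname{rank}(B_+-B_-)\le d$. If this holds, then $\mathcal O_d^\star=\{\tilde S\}$ by uniqueness. Otherwise the compact set $\mathcal O_d^\star$, which lies in the cone $\mathcal K_d$, contains no positive multiple of $\tilde S$. Thm. 1 gives the conclusion in both cases.

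**Statement (ii).** By (1), $\mathcal F_\perp\cap\mathcal R_{d-\delta}\subseteq\mathcal K_d$. Let $X\in\mathcal K_d$. The rows of $X$ and $B$ span a space of dimension at most $d$. This space contains the $\delta$-dimensional row space of $B$, which $\Pi$ annihilates. Hence $\operatorname{rank}(X\Pi)\le d-\delta$, and Lemma 2(ii) applies.

**Statement (iii).** Define
$$H_\epsilon=[I_r,I_r]+\epsilon(e_2-e_3)\tilde e_{(1,+)}^\top,\qquad X_\epsilon=\tilde S_0H_\epsilon .$$
The matrix $X_\epsilon$ differs from $\tilde S$ only in two off-support entries of column $(1,+)$, by $+\epsilon$ and $-\epsilon$. So $X_\epsilon\in\mathcal F_\perp$ and $\gamma(X_\epsilon)=1-\epsilon$. The second row of $H_\epsilon$ is $B$, so (1) gives $X_\epsilon\in\mathcal K_r$. Since $X_\epsilon\to\tilde S$ as $\epsilon\to0$, every sufficiently small $\epsilon$ satisfies
$$\nu_r^\star\le\|X_\epsilon\|_*/(1-\epsilon)<\nu_{r-1}.$$

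Every $X\in\mathcal O_r^\star$ therefore has rank exactly $r$. By (1), $B=u^\top X$ for some $u\in\mathbb R^V$. Thus
$$u^\top x_{(1,+)}=\epsilon,\qquad u^\top x_{(1,-)}=0,$$
while $x_{(1,-)}\ne0$ because $\gamma(X)\ge1$. The two columns are linearly independent, so the corresponding $2\times2$ principal block of $(X^\top X)^{1/2}$ is positive definite.

If the absolute cosine tended to $1$ along some sequence of minimizers, Cor. 1 would give an $X\in\mathcal O_r^\star$ for which this block is singular. This contradiction completes the proof. $\square$
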